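# A SHORT PROOF THAT POPULATION ADABOOST CONVERGES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Breiman proved that Adaboost, run on a known distribution with trees having more terminal nodes than there are input variables, converges in $L_2$ to half the log-odds, and so attains the Bayes risk. We give a shorter proof. One use of Jensen's inequality shows that, from any point of its run, Adaboost goes on to remove at least one third of its excess log loss. The amount it has still to remove tends to zero, so the excess does too. The proof needs no subsequence, no recurrence and no estimate of how fast the coefficients accumulate.

## 1. Introduction

Adaboost (Freund and Schapire[1997]) builds a weighted vote of classifiers by greedy descent on an exponential loss. Over all functions, this loss is minimized by half the log-odds (Friedman et al.[2000]). The main theorem of Breiman[2000], Theorem 3, says that with infinite data and large enough trees the descent reaches this minimizer (see also Breiman[2004]). We prove that theorem from scratch, including the completeness of trees on which it rests. The report's separate results on random forests are not treated.

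### 1.1 Earlier Proofs

It is easy to show that the slope of the loss in the direction of each tree goes to zero. The trouble is that the sum of the coefficients may grow without bound in the meantime. Earlier proofs deal with this in three ways.

i) Breiman[2000] uses square summability, the Cauchy-Schwarz inequality and the harmonic series to find a subsequence on which slope times coefficient sum goes to zero. He proves convergence there and then extends it to the whole sequence.

ii) Zhang and Yu[2005] and Bickel et al.[2006] derive recursions for the excess loss, under conditions on step sizes or curvature. These cover many losses.

iii) Mukherjee et al.[2013] give the simplest earlier argument we know (see also Schapire and Freund[2012], Chapter 12). It is written for finite samples but carries over. They show that the squared excess log loss times a certain $\ell_1$ distance is non-increasing, deduce a lower bound on the slope, and solve a nonlinear recurrence.

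We keep the two elementary inequalities from which iii) starts, and replace its three later stages by one stopping time. Section 6 details what is borrowed.

## 2. Assumptions and Outline of Results

### 2.1 Framework

The input $\mathbf X$ has an absolutely continuous distribution $P$ on a closed bounded rectangle $R$ in $D$ dimensions. The class is $Y=\pm1$. Put $p(\mathbf x)=P(Y=1|\mathbf x)$ and $q=1-p$. As in Breiman[2000], assume that

$$\phi=\tfrac12\log(p/q)$$

is finite and continuous on $R$. In his notation $\phi=-r$. The norm in $L_2(P)$ is written $\|\cdot\|$.

Fix $T>D$. A *tree* is a function obtained by cutting $R$ into $T$ terminal nodes with successive splits of the form $x_j\le t$, and labeling each node $+1$ or $-1$. Smaller trees are included, since a node can be split without changing its label. The negative of a tree is a tree. A *sum of trees* is a finite linear combination of trees.

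A function $s$ votes for class $+1$ where $s>0$ and for class $-1$ elsewhere. Its loss and log loss are

$$L(s)=E\,e^{-Ys(\mathbf X)},\qquad \ell(s)=\log L(s).$$

### 2.2 Non-Technical Outline

The downhill slope of $\ell$ in the direction of a tree is called the edge of that tree. Pick up the run at any step and wait until the best edge first falls to $\varepsilon$ or below. Each step taken while waiting has lowered $\ell$ by at least $\varepsilon/2$ times its length. So the distance traveled is at most $2/\varepsilon$ times the gain.

At the stopping point all slopes are at most $\varepsilon$. By convexity, a competitor can beat that point by at most $\varepsilon$ times its distance away. For a fixed competitor, that distance is at most a constant plus the distance traveled. The factors $\varepsilon$ and $1/\varepsilon$ cancel. As $\varepsilon\to0$, what is left to gain is at most twice what has been gained.

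Section 3 supplies the competitors, Section 4 computes one step, and Section 5 gives the argument.

## 3. Completeness

A *step function* is a finite linear combination of indicators of boxes $\prod_j(a_j,b_j]$.

**Proposition 1.** *Every step function is a sum of trees. Hence there are sums of trees $f$ with $\ell(f)$ arbitrarily close to $\ell(\phi)$.*

Proof: At most $D$ splits isolate the orthant $\{x_1\le t_1,\ldots,x_D\le t_D\}$. Label it $+1$ and the other nodes $-1$ to get a tree $h$. The indicator of the orthant is $(1+h)/2$, a sum of trees. Multiplying out

$$\prod_{j=1}^D\big[I(x_j\le b_j)-I(x_j\le a_j)\big]$$

writes the indicator of a box as a combination of indicators of orthants.

Since $\phi$ is uniformly continuous, it is a uniform limit of step functions $f$, and $|\ell(f)-\ell(\phi)|\le\sup|f-\phi|$. ∎

## 4. The Algorithm

### 4.1 Adaboost in Distribution Space

Start from $s_0=0$. Given $s_m$, write $\ell_m=\ell(s_m)$ and let $E_m$ be expectation under the reweighted distribution:

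$$E_m[Z]=E\big[Ze^{-Ys_m}\big]/L(s_m).$$

The *edge* of a tree $h$ is $E_m[Yh]$. The next step is:

i) *Choose a tree $h_m$ with the largest edge, and call this edge $\gamma_m$.*

ii) *Let $c_m$ minimize $L(s_m+ch_m)$ over $c$, and put $s_{m+1}=s_m+c_mh_m$.*

The derivative of $L(s_m+ch)$ at $c=0$ is $-L(s_m)E_m[Yh]$. So this is Breiman's arcing algorithm for $L$, with the trees numbered from zero. Ties may be broken in any way. A run that stops is continued with $c_m=0$.

A best tree exists. There are finitely many choices of shape, split variables and labels, and because $P$ has a density the edge is continuous in the split points, which range over a compact set.

Since trees can be negated,

$$|E_m[Yh]|\le\gamma_m\quad\text{for every tree }h.\tag{1}$$

Also $\gamma_m<1$, because $0<p<1$.

### 4.2 The Gain From One Step

**Proposition 2.** *For every $m$, $c_m\ge\gamma_m\ge0$ and*

$$c_m\gamma_m\le 2(\ell_m-\ell_{m+1}).\tag{2}$$

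Proof: Since $Yh_m=\pm1$, we have $e^{-cYh_m}=\cosh c-Yh_m\sinh c$. Therefore

$$L(s_m+ch_m)=L(s_m)(\cosh c-\gamma_m\sinh c).$$

The minimum is at $\tanh c_m=\gamma_m$, so $c_m\ge\gamma_m$. There the last factor equals $1/\cosh c_m$, and

$$\ell_m-\ell_{m+1}=\log\cosh c_m=\int_0^{c_m}\tanh t\,dt\ \ge\ \tfrac12c_m\gamma_m,$$

because $\tanh$ is concave on $[0,c_m]$ and lies above its chord. ∎

## 5. Convergence to the Bayes Risk

Conditioning on $\mathbf X$ gives

$$L(s)=E[pe^{-s}+qe^{s}]=E\big[2\sqrt{pq}\,\cosh(s-\phi)\big].$$

Let $\kappa=\min\sqrt{pq}$, which is positive since $\phi$ is bounded. From $\cosh u\ge1+u^2/2$,

$$L(s)-L(\phi)\ge\kappa\|s-\phi\|^2.\tag{3}$$

In particular $\ell_m$ decreases to a finite limit $\ell_\infty\ge\ell(\phi)$. By Proposition 2, $\gamma_m^2\le2(\ell_m-\ell_{m+1})\to0$.

### 5.1 Adaboost Goes a Third of the Way

**Proposition 3.** *For every $N$ and every sum of trees $f$,*

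$$\ell_N-\ell(f)\le3(\ell_N-\ell_\infty).$$

Proof: Write $f-s_N=\sum_ja_jg_j$ with finitely many trees $g_j$, and put $A=\sum_j|a_j|$. Given $\varepsilon>0$, let $M$ be the first $m\ge N$ with $\gamma_m\le\varepsilon$. Then

$$f-s_M=\sum_ja_jg_j-\sum_{N\le m<M}c_mh_m,$$

and

$$
\begin{aligned}
\ell_M-\ell(f)&=-\log E_M\,e^{-Y(f-s_M)}\\
&\le E_M[Y(f-s_M)]&&\text{by Jensen's inequality}\\
&\le\varepsilon A+\sum_{N\le m<M}\varepsilon c_m&&\text{by (1), as }\gamma_M\le\varepsilon\\
&\le\varepsilon A+2(\ell_N-\ell_M)&&\text{by (2), as }\varepsilon<\gamma_m\text{ in the sum.}
\end{aligned}\tag{4}
$$

Add $\ell_N-\ell_M$ to both sides, use $\ell_M\ge\ell_\infty$, and let $\varepsilon\to0$. ∎

### 5.2 A Third of the Way Is Enough

**Theorem 1** (Breiman). *The sequence $s_N$ converges to $\phi$ in $L_2(P)$, and its misclassification rate converges to the Bayes risk.*

Proof: By Proposition 1, $\ell(f)$ can be replaced by $\ell(\phi)$ in Proposition 3. Thus

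$$0\le\ell_N-\ell(\phi)\le3(\ell_N-\ell_\infty)\to0.$$

So $L(s_N)\to L(\phi)$, and (3) gives $\|s_N-\phi\|\to0$.

The vote of $\phi$ is the Bayes rule. The error rate of $s_N$ exceeds the Bayes risk by the $P$-integral of $|p-q|$ over the set where $s_N$ and $\phi$ vote differently. On that set

$$|p-q|=|\tanh\phi|\le|\phi|\le|s_N-\phi|.$$

So the excess is at most $\|s_N-\phi\|$. ∎

### 5.3 Dropping the Assumptions

The proof of Breiman's theorem is now complete. Its brevity does not come from his regularity assumptions, as the next statement shows.

**Theorem 2.** *Let $(\mathbf X,Y)$ have any distribution on $\mathbb R^D\times\{-1,+1\}$, and fix $0<\tau\le1$. Suppose that each chosen tree has an edge $\gamma_m<1$ which is at least $\tau$ times the supremum of the edges at that step. Then $L(s_m)\to2E\sqrt{pq}$, and the misclassification rate converges to the Bayes risk.*

An edge of 1 is excluded only because that tree is already a perfect classifier. Convergence without regularity assumptions is known (compare Bickel et al.[2006] and Bartlett and Traskin[2007]). Here it follows from the same display (4). The routine changes are in the Appendix.

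## 6. Discussion

### 6.1 What Is Borrowed

The orthant construction in Section 3 and the cosh form of the loss are Breiman's. The formulas for the step and the decrease in loss are from Freund and Schapire[1997].

Inequality (2) and the Jensen step both appear in Mukherjee et al.[2013], who trace (2) to Rätsch and Warmuth[2005]. An inequality like (2), called property (Γ), underlies the work of Ganichev and Kalton[2009] on greedy algorithms in Banach spaces.

Comparing a small late slope with the larger ones before it goes back to the convergence proof for projection pursuit (Jones[1987], Mallat and Zhang[1993]). There it yields a lemma on square-summable sequences, essentially the one Breiman uses. Biau and Cadre[2017] make a similar comparison, through a subsequence and Kronecker's lemma, for a modified algorithm whose steps are forced to be non-increasing.

What we have not found in earlier work is Proposition 3, or its use to get convergence.

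### 6.2 Where the Saving Comes From

The earlier proofs follow the size of the coefficients along the whole run and balance its growth against the decay of the edges. Proposition 3 asks only for a fixed fraction of the possible gain. For that, all the history before step $N$ can be put into the single number $A$. It is multiplied by $\varepsilon$ and disappears, so its size never has to be estimated.

The price is that we obtain no rate of convergence. Breiman's theorem asserts none. For rates, the longer analysis of Mukherjee et al.[2013] gives more.

## Appendix. Proof of Theorem 2

Now $\phi$ may take the values $\pm\infty$. Put $L_*=2E\sqrt{pq}$. Since $pe^{-s}+qe^s\ge2\sqrt{pq}$ pointwise, $L(s)\ge L_*$ for all $s$.

a) *For every sum of trees $f$, $\lim L(s_m)\le L(f)$.* Proposition 2 holds unchanged. If $\ell_\infty=-\infty$ there is nothing to prove. Otherwise $\gamma_m\to0$ as before. Inequality (1) holds with $\gamma_m/\tau$ on the right, so (4) holds with its last two lines divided by $\tau$. Letting $\varepsilon\to0$ gives

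$$\ell_\infty-\ell(f)\le(2/\tau)(\ell_N-\ell_\infty).$$

Now let $N\to\infty$.

b) *Sums of trees have losses arbitrarily close to $L_*$.* Let $\phi_K$ be $\phi$ clipped to $[-K,K]$. As $K$ grows from 0, the function $pe^{-\phi_K}+qe^{\phi_K}$ decreases from 1 to $2\sqrt{pq}$. So $L(\phi_K)\to L_*$ by dominated convergence.

Step functions are dense in $L_1(P)$ for any Borel probability $P$ on $\mathbb R^D$. Clipping a step function to $[-K,K]$ leaves it a step function and moves it no further from $\phi_K$. Such a clipped $f$ is a sum of trees by the first part of Proposition 1, and

$$|L(f)-L(\phi_K)|\le e^K E|f-\phi_K|.$$

This proves b). Together with a) it gives $L(s_m)\to L_*$.

c) *The error rate converges.* We use an inequality of Zhang[2004], whose proof is short. Let $B$ be the set where $s$ and $\phi$ vote differently. On $B$ we have $(p-q)s\le0$, so

$$pe^{-s}+qe^s=\cosh s-(p-q)\sinh s\ge1.$$

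Also $1-2\sqrt{pq}=1-\sqrt{1-(p-q)^2}\ge(p-q)^2/2$. Hence the excess error rate satisfies

$$\Big(\int_B|p-q|\,dP\Big)^2\le\int_B(p-q)^2\,dP\le2\big(L(s)-L_*\big).$$

For $s=s_m$ the right side goes to zero. ∎
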